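# Bounded Iterates of a Multi-objective SQP Method Need Not Converge on Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how far the convergence theorem for the multi-objective sequential quadratic programming (SQP) method of Ansary and Panda can be improved without a constraint qualification. For subanalytic constraints and locally Lipschitz gradients, with all constraints linearized in the line search model, a bounded run has square summable steps and its accumulation points form a continuum of stationary points. This description is sharp. For each $q$ we construct one problem of degree five on which every continuum in $[-1,1]^q$ is, up to a fixed embedding, the accumulation set of a run with unit steps and bounded penalty parameter. These accumulation points are infeasible stationary points. We also construct a $C^\infty$ problem in the plane with a strictly feasible, non-stationary accumulation point, which contradicts the original theorem.

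**Keywords** multi-objective optimization · SQP method · accumulation point · penalty parameter · Łojasiewicz inequality

**Mathematics Subject Classification** 90C29 · 90C55 · 90C26

## 1 Introduction

The SQP method of Ansary and Panda [2] combines an always feasible quadratic sub-problem with an Armijo search on $L_\infty$ penalty functions. The sub-problem is related to those of [8, 12, 13], and the penalty update to those of [5, 11]. Theorem 2 of [2] asserts that every accumulation point of a bounded run is strongly or weakly critical. It assumes the Mangasarian-Fromovitz constraint qualification (MFCQ) only at the iterates, where it holds automatically (Section 3). In effect, it is a claim without any constraint qualification.

Known guarantees in this setting are weaker. For a related method, Facchinei et al. [7] obtain one stationary accumulation point, and use an extended MFCQ to treat all of them. Li and Milz [9] bound the Fritz John residual of the best iterate under a feasibility reduction condition.

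For analytic or semi-algebraic data one expects the whole sequence to converge. This holds for unconstrained descent methods [1] and, under qualification conditions, for several SQP methods (Bolte and Pauwels [4]); see [15] for quadratic penalty methods. The polynomial counterexamples of [6, 14], for BFGS and interior point methods, are of a different kind, since their iterates do not approach stationarity.

In this article the following results are proved for infinite bounded runs on problems with locally Lipschitz gradients. The first uses the line search model (1) below, which includes all constraints.

1. Some accumulation point is stationary. If the constraints are subanalytic, or have curvature at most some $\kappa<2$, then the steps are square summable and the accumulation points form a continuum of stationary points (Theorem 1).
2. Convergence cannot be added to this conclusion, even for polynomials. Every continuum in a cube occurs as an accumulation set on one problem of degree five, by choice of the starting point alone. These sets consist of infeasible stationary points (Theorem 2).
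3. For every $\kappa>2$, a $C^\infty$ constraint with curvature at most $\kappa$ can produce a strictly feasible, non-stationary accumulation point (Theorem 3).
4. For a range of algorithm parameters, square summability cannot be improved to any smaller exponent, even for convex quadratic data (Proposition 1).

Theorem 2 is the main result. To our knowledge it is the first polynomial example in which an SQP method with identity Hessian and a monotone merit function has bounded, asymptotically stationary iterates that do not converge.

Section 2 fixes notation and Section 3 recalls the method. Theorem 1 is proved in Section 4, and the examples are constructed in Section 5.

## 2 Preliminaries

Let $\Lambda_m=\{1,\dots,m\}$. The problem is

$$MOP:\qquad \min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in\Lambda_p,$$

where all functions have locally Lipschitz gradients on $\mathbb R^n$. Put

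$$\Phi(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad I(x)=\{i:g_i(x)=\Phi(x)\},\qquad \Psi_{j,\sigma}=f_j+\sigma\Phi,$$

$$\Phi^*(x;d)=\max_{i\in\Lambda_p}\{0,\ g_i(x)+\nabla g_i(x)^Td\}-\Phi(x),\qquad \theta_{j,\sigma}(x;d)=\nabla f_j(x)^Td+\sigma\Phi^*(x;d).\tag{1}$$

In [2] the maximum in (1) is printed over $I(x)$. The continuity claimed there, and the estimate in Lemma 2 of [2], require all indices, so we use (1). Our examples are valid for both versions, with $\Phi^*=0$ when $I(x)$ is empty.

MFCQ holds at $x$ if some $d$ satisfies $\nabla g_i(x)^Td<0$ for all $i\in I(x)$. A *strongly critical* point is a KKT point. Of *weakly critical* points we need only that, by definition, they are limits of infeasible points.

**Definition 1.** A point $x$ is *stationary* if it is a feasible Fritz John point, or if $\Phi(x)>0$ and $0\in\operatorname{conv}\{\nabla g_i(x):i\in I(x)\}$.

A *continuum* is a nonempty compact connected set. A function $g$ has *curvature at most* $\kappa\geq0$ if $g-\frac\kappa2\|\cdot\|^2$ is concave. Real analytic and semi-algebraic functions are subanalytic, and so are their finite maxima.

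We use the nonsmooth Łojasiewicz inequality [3, Theorem 3.1], made uniform by compactness. If $\Phi$ is continuous and subanalytic, $B$ is a closed ball and $\bar\Phi\in\mathbb R$, then there are $c,\delta>0$ and $\vartheta\in(0,1)$ such that

$$\operatorname{dist}(0,\partial\Phi(x))\ge c\,(\Phi(x)-\bar\Phi)^\vartheta\qquad\text{if }x\in B,\ \ 0<\Phi(x)-\bar\Phi\le\delta.\tag{2}$$

Here $\partial$ is the limiting subdifferential.

## 3 The SQP based line search method

The direction $d=d(x)$ comes from the unique solution $(t,d)$ of

$$QP(x):\quad\min\ t+\tfrac12\|d\|^2\quad\text{s.t.}\quad\nabla f_j(x)^Td\le t\ \ (j\in\Lambda_m),\quad g_i(x)+\nabla g_i(x)^Td\le t\ \ (i\in\Lambda_p).$$

A feasible pair $(t,d)$ is optimal exactly when

$$d=-\sum_j\lambda_j\nabla f_j(x)-\sum_i\mu_i\nabla g_i(x)\tag{3}$$

for nonnegative multipliers of sum one, supported on the active inequalities. Passing to the limit in these conditions shows that $d(\cdot)$ is continuous. They also give $t=\sum_i\mu_ig_i(x)-\|d\|^2$, so

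$$h(x):=\Phi(x)-t=\|d\|^2+\Phi(x)\sum_j\lambda_j+\sum_i\mu_i(\Phi(x)-g_i(x))\ \ge\ \|d\|^2.\tag{4}$$

If $d=0$ then $t=\Phi(x)$. Hence (3) and (4) show that $d(x)=0$ exactly at stationary points. A stationary point satisfying MFCQ is strongly critical [2, Lemma 1]. If $d\ne0$, then $\nabla g_i(x)^Td\le-h(x)<0$ for $i\in I(x)$, so MFCQ holds at $x$.

**Algorithm 1** ([2], with zero tolerance).

*Step 1.* Fix $x^0$, $r,\beta\in(0,1)$ and $\sigma_0>0$, and let $k=0$.

*Step 2.* Compute $d^k=d(x^k)$. Stop if $d^k=0$.

*Step 3.* Keep $\sigma_{k+1}=\sigma_k$ if $x^k$ is feasible or $\max_j\theta_{j,\sigma_k}(x^k;d^k)\le-\frac12\|d^k\|^2$. Otherwise put

$$\sigma_{k+1}=\max\{2\sigma_k,\hat\sigma_k\},\qquad\hat\sigma_k=\max_j\frac{\nabla f_j(x^k)^Td^k+\frac12\|d^k\|^2}{-\Phi^*(x^k;d^k)}.$$

*Step 4.* Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with

$$\Psi_{j,\sigma_{k+1}}(x^k+\alpha d^k)-\Psi_{j,\sigma_{k+1}}(x^k)\le\alpha\beta\,\theta_{j,\sigma_{k+1}}(x^k;d^k)\quad\text{for all }j.\tag{5}$$

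*Step 5.* Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ and return to Step 2.

A *run* is an infinite sequence generated in this way. By Step 3, and by (4) at feasible points,

$$\theta_{j,\sigma_{k+1}}(x^k;d^k)\le-\tfrac12\|d^k\|^2\quad\text{for all }j,k.\tag{6}$$

## 4 Convergence

Fix a bounded run. By (3), $\{d^k\}$ is bounded. Let $B$ be a closed ball containing all points $x^k+d^k$ and the unit balls about all $x^k$. Let $G\ge1$ bound all gradients on $B$, and let $L\ge1$ be a Lipschitz constant for them there. Write

$$\Phi_k=\Phi(x^k),\qquad h_k=h(x^k),\qquad D_k=-\Phi^*(x^k;d^k).$$

Then $D_k=\min\{\Phi_k,H_k\}$, where $H_k=\Phi_k-\max_i\{g_i(x^k)+\nabla g_i(x^k)^Td^k\}\ge h_k$.

**Lemma 1.** For every $k$, $\ \alpha_k\ge\dfrac{2r(1-\beta)}{5LG}\|d^k\|$.

**Proof:** Let $0<\alpha\le1/L$. Since $\|d^k\|^2\le H_k$,

$$g_i(x^k+\alpha d^k)\le\Phi_k-\alpha(1-L\alpha/2)H_k .$$

Hence $\Phi(x^k+\alpha d^k)\le\Phi_k-\alpha(1-L\alpha/2)D_k$. With $\theta_j=\theta_{j,\sigma_{k+1}}(x^k;d^k)$, the left side of (5) is therefore at most

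$$\alpha\theta_j+\tfrac12L\alpha^2\big(\|d^k\|^2+\sigma_{k+1}D_k\big).$$

By (1), $\sigma_{k+1}D_k\le G\|d^k\|+|\theta_j|$. By (6) and $\|d^k\|\le G$, the bracket is at most $5G|\theta_j|/\|d^k\|$. So (5) holds whenever $\alpha\le2(1-\beta)\|d^k\|/(5LG)$. ∎

**Lemma 2.** If $\sigma_{k+1}>\sigma_k\ge1$, then $h_k\le16G^2/\sigma_{k+1}^2$.

**Proof:** Here $\hat\sigma_k>\sigma_k\ge1$ and $\sigma_{k+1}\le2\hat\sigma_k$. The numerator of $\hat\sigma_k$ is at most $\Phi_k-h_k+\frac12\|d^k\|^2<\Phi_k$. Thus $D_k<\Phi_k$, which gives $D_k\ge h_k$. Consequently $\hat\sigma_kh_k\le G\sqrt{h_k}+h_k/2$, and $\sqrt{h_k}\le2G/\hat\sigma_k$. ∎

**Lemma 3.** Suppose that all $g_i$ are subanalytic and $\Phi_k\to\bar\Phi$. There is $\omega\in(1,2)$ such that $h_k\ge(\Phi_k-\bar\Phi)^\omega$ for all large $k$ with $\Phi_k>\bar\Phi$.

**Proof:** Put $u=\Phi_k-\bar\Phi$ and $\varrho=u/(4G)$. On the ball of radius $\varrho$ about $x^k$, $\Phi-\bar\Phi$ lies in $[3u/4,5u/4]$. For large $k$, (2) shows that all subgradients of $\Phi$ on this ball have norm greater than $\gamma=c(u/2)^\vartheta$.

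Let $y$ minimize $\Phi+\gamma\|\cdot-x^k\|$ over the ball. By the subdifferential sum rule, $y$ lies on the boundary. Hence $\Phi(y)\le\Phi_k-\gamma\varrho$.

Since $\nabla f_j(x^k)^T(y-x^k)\le u/4\le\Phi(y)$, the pair $(\Phi(y)+L\varrho^2/2,\ y-x^k)$ is feasible for $QP(x^k)$. Comparing it with the solution gives

$$h_k\ge\gamma\varrho-\tfrac12(L+1)\varrho^2=c_1u^{1+\vartheta}-c_2u^2$$

with constants $c_1,c_2>0$. Any $\omega\in(1+\vartheta,2)$ works. ∎

**Theorem 1.** Let $\{x^k\}$ be a bounded run of Algorithm 1.

(I) At least one accumulation point is stationary.

(II) Suppose that all $g_i$ are subanalytic, or that all have curvature at most some $\kappa<2$. Then $\sum_k\|x^{k+1}-x^k\|^2<\infty$, $d^k\to0$, and the accumulation points form a continuum of stationary points. Those satisfying MFCQ are strongly critical.

**Proof:** All conclusions of (II) follow from

$$\sum_k\alpha_k\|d^k\|^2<\infty.\tag{7}$$

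Indeed, (7) makes the steps square summable, and Lemma 1 gives $d^k\to0$. The map $d(\cdot)$ is continuous, and a bounded sequence with vanishing steps has a connected accumulation set.

If $\{\sigma_k\}$ is bounded, it is eventually constant, and (7) follows by summing (5) and using (6). So assume $\sigma_k\to\infty$. By Lemma 2 and (4), $d^k\to0$ along the iterations at which the parameter increases. This proves (I).

*(i) Curvature at most $\kappa<2$.* By (4),

$$g_i(x^{k+1})\le\Phi_k-(1-\kappa/2)\alpha_k\|d^k\|^2.$$

A feasible iterate would thus be followed only by feasible ones, and $\{\sigma_k\}$ would be bounded. So all iterates are infeasible, and summation gives (7).

*(ii) Subanalytic constraints.* Put $F_k=f_1(x^k)-\min_Bf_1\ge0$. By (5), the usual scaled merit value $\Phi_k+F_k/\sigma_k$ is nonincreasing. Its limit $\bar\Phi$ is also the limit of $\Phi_k$. Therefore $P_k=F_k+\sigma_k(\Phi_k-\bar\Phi)\ge0$, and (5), (6) give

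$$P_{k+1}\le P_k+(\sigma_{k+1}-\sigma_k)(\Phi_k-\bar\Phi)-\tfrac\beta2\alpha_k\|d^k\|^2.$$

The middle term vanishes unless the parameter increases. At each late increase, Lemmas 2 and 3 bound it above by $(16G^2)^{1/\omega}\sigma_{k+1}^{1-2/\omega}$. These bounds are summable, since $\omega<2$ and each increase at least doubles the parameter. Hence (7) holds. ∎

## 5 Counterexamples and discussion

In every example $m\ge1$ is arbitrary and $f_1=\dots=f_m=f$, so the objective index is dropped.

**Polynomial problems.** The construction has two parts. Two slow variables $z$ and $v$ follow gradient steps of several potentials in turn. Lowering and restoring a value $z\approx R$ moves $v$ a distance of order $R^2$ in a chosen coordinate direction. Auxiliary variables switch between the potentials, at a cost of order $R^4$ in the merit function. With $R^2$ of order $1/j$ in round $j$, the cost is summable and the displacement is not.

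Producing a drift by alternating vector fields is a standard idea in control theory. Encoding waiting times in an unstable coordinate is standard in symbolic dynamics (compare [10]). The task is to make Algorithm 1 do both on one polynomial problem.

Fix $q\ge1$, put $\nu=2q+1$, and let $e_1,\dots,e_{2q}$ be the signed coordinate vectors of $\mathbb R^q$. For $z\in\mathbb R$ and $v\in\mathbb R^q$ define

$$V_l(z,v)=z^4(3-e_l^Tv)\quad(l\le2q),\qquad V_\nu(z,v)=-z^4.$$

Let $\varphi(s)=s-s^2$, $0<\rho_0\le1/100$ and $\rho_{i+1}=\varphi(\varphi(\rho_i))$. Since $1/\varphi(s)=1/s+1/(1-s)$, we have $\rho_i\downarrow0$ and $\sum_i\rho_i=\infty$.

A *schedule* is a sequence of integers $N_i\ge7$, $i\ge0$. It prescribes a motion of $(z,v)$, in which *visit* $i$ consists of $N_i$ steps

$$(z,v)\mapsto(z,v)-\nabla V_l(z,v),\qquad l\equiv i+1\pmod\nu .$$

**Lemma 4.** Let $K\subset[-1,1]^q$ be a continuum. For all sufficiently small $\rho_0$ there are an initial pair $(z,v)$ and a schedule such that the accumulation set of $v$ is $K$, and throughout visit $i$, including its end,

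$$z^2\le\rho_i/25,\qquad v\in[-2,2]^q.\tag{8}$$

**Proof:** Group the visits into rounds of $\nu$, and put $R_j=\sqrt{\rho_{(j+1)\nu}}/10$. Then $R_j\downarrow0$, $\sum_jR_j^2=\infty$, and $R_{j+1}/R_j\ge1-O(\rho_0)$. We arrange that round $j$ starts with $R_j\le z\le2R_j$. The bound on $v$ is maintained by induction on the steps, as checked at the end.

*One round.* Write $R=R_j$ and select $l^*\le2q$. Give the visit to $V_{l^*}$ length $\lfloor R^{-2}/640\rfloor$, and the other visits with $l\le2q$ length $7$. For small $\rho_0$ the long visit has at least $R^{-2}/1280\ge 7$ steps, and these $2q$ visits have at most $R^{-2}/320$ steps in total.

Each step lowers $z$ by an amount between $4z^3$ and $20z^3$, and adds $z^4e_l$ to $v$. So $z$ stays in $[R/2,2R]$ and ends at most at $(2-1/2560)R$. The path of $v$ has length at most $R^2$, and its displacement is

$$\Delta=\gamma e_{l^*}+O(R^4),\qquad\gamma\ge R^2/20480.\tag{9}$$

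In the last visit, $v$ is fixed and $z\mapsto z+4z^3$. Take the least length $N\ge7$ after which $z\ge R_{j+1}$. For small $\rho_0$ this leaves $z\le2R_{j+1}$. Thus $0<z\le2R_j$ throughout the round, which gives the first bound in (8).

*Steering.* Any two points of $K$ are joined by arbitrarily fine finite chains in $K$. So there are targets $u_1,u_2,\ldots\in K$ that accumulate at every point of $K$, with $\|u_{a+1}-u_a\|\le1/2$ and $\|u_{a+1}-u_a\|\to0$.

Start from $z=R_0$ and $v=u_1$, with target $u_1$. At the start of round $j$, advance the target once if it is within $2\sqrt q\,R_j^2$ of $v$. For the resulting target $u$, choose $l^*$ with $e_{l^*}^T(u-v)\ge\|u-v\|/\sqrt q$. By (9), for small $\rho_0$,

$$\Delta^T(u-v)\ge\|\Delta\|\,\|u-v\|/(2\sqrt q).$$

If $\|u-v\|>2\sqrt q\,R_j^2$, expanding the square gives

$$\|u-v-\Delta\|\le\|u-v\|-\|\Delta\|/(4\sqrt q).$$

Since $\sum_jR_j^2=\infty$, every target is eventually replaced. If $u_{a+1}$ is adopted in round $j$, then as long as it is the target,

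$$\|v-u_{a+1}\|\le\|u_a-u_{a+1}\|+(2\sqrt q+2)R_j^2.$$

The right side is at most $1$ for small $\rho_0$, which maintains the second bound in (8). It tends to zero, so the accumulation set of $v$ is $K$. ∎

We now define the problem. Its variable is $x=(w,z,v)$, where $w=(s_l,y_l,a_l,b_l)_{l=1}^\nu\in\mathbb R^{4\nu}$ and $l$ is read modulo $\nu$. Gradients and norms refer to these coordinates. The $2\nu$ pairs

$$\xi_l=\big(s_l-\tfrac{39}4a_l,\ y_l-14b_l\big),\qquad\pi_l=(8a_l,\ 8b_l)$$

form a second linear coordinate system for $w$. Let $S(w)$ be the sum of the first components of all these pairs, and put

$$\Gamma(s,y)=y^2-\tfrac78s^2,\qquad Q(w)=\sum_l\big(\Gamma(\xi_l)+\Gamma(\pi_l)\big),$$

$$\begin{aligned}
W_l&=-\tfrac12y_l^2+V_l(z,v),\\
E_l&=-\tfrac12y_l^2+\tfrac18\big(\Gamma(s_l,y_l)-a_l\varphi(s_l)-b_ly_l\big)+\tfrac{13}{32}s_l^3,\\
J_l&=\tfrac12(s_l^2+y_l^2+a_l^2+b_l^2)-s_{l+1}\varphi(8a_l)-8y_{l+1}(b_l-a_l).
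\end{aligned}$$

For constants $M\ge1$ and $C>0$, the objective and the $3\nu$ constraint functions are

$$\begin{aligned}
f&=C\Big(8S(w)-\sum_ly_l^2\Big),&\qquad g_l^W&=1+W_l+M\big(Q-\Gamma(\xi_l)\big),\\
g_l^E&=1+E_l+M\big(Q-\Gamma(\xi_l)\big),& g_l^J&=1+J_l+M\big(Q-\Gamma(\pi_l)\big).
\end{aligned}\tag{10}$$

The point with all $s_l=-1$ and all other coordinates zero is strictly feasible, since every constraint there is at most $1+\frac12-\frac74$.

Call $\xi_l$ the *own pair* of $g_l^W$ and $g_l^E$, and $\pi_l$ the own pair of $g_l^J$. Where only the own pair of a constraint is nonzero, its $M$-term vanishes together with its gradient. The step $x\mapsto x-\nabla g(x)$ then acts as follows, with all unlisted pairs zero.

| Step | Designated constraint $g$ | Before | After |
|---|---|---|---|
| waiting | $g_l^W$ | $\xi_l=(s,y)$ | $\xi_l=(s,2y)$ |
| exit | $g_l^E$ | $\xi_l=(s,y)$ | $\pi_l=(\varphi(s),y)$ |
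| jump | $g_l^J$ | $\pi_l=(s,y)$ | $\xi_{l+1}=(\varphi(s),y-s)$ |

For example, the exit step maps block $l$ from $(s,y,0,0)$ to $\big(\frac{39}{32}\varphi(s),\frac74y,\frac18\varphi(s),\frac18y\big)$. A waiting step also subtracts $\nabla V_l$ from $(z,v)$. The other two steps leave $(z,v)$ fixed.

Take the schedule and initial pair from Lemma 4, and define

$$Y_i=\varphi(\rho_i)+\sum_{i'>i}2^{-(N_{i+1}+\dots+N_{i'})}\varphi(\rho_{i'}).$$

Since $N_i\ge7$ and $\rho_0\le1/100$,

$$0.99\rho_i\le Y_i\le1.01\rho_i,\qquad Y_i-\varphi(\rho_i)=2^{-N_{i+1}}Y_{i+1}.\tag{11}$$

Start with $\xi_1=(\rho_0,2^{-N_0}Y_0)$ and all other pairs zero. In visit $i$ perform $N_i$ waiting steps, one exit step and one jump step. By (11), visit $i$ begins at $\xi_l=(\rho_i,2^{-N_i}Y_i)$ and exits from $\xi_l=(\rho_i,Y_i)$. Denote the resulting sequence by $\{x^k\}$.

**Lemma 5.** There is $M$, depending only on $q$, such that $d(x^k)=x^{k+1}-x^k$ for all $k$, for every $C>0$ and all sufficiently small $\rho_0$. The $w$-part $d_w$ of this direction $d$ satisfies

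$$\nabla f(x^k)^Td\le-C\|d_w\|^2/6.\tag{12}$$

**Proof:** Consider a step $d$ from a point $x$ in visit $i$, and write $\rho=\rho_i$.

In a waiting step, $\nabla f^Td=-2Cy^2$ and $\|d_w\|^2=y^2$. In an exit step, $\nabla f^Td\le-8C\rho^2$. In a jump step,

$$\nabla f^Td=C\big(-8\varphi(\rho)^2+\tfrac{49}8Y_i^2\big)\le-C\rho^2 .$$

In the last two cases $\rho^2/2\le\|d_w\|^2\le6\rho^2$. This proves (12).

For a function $F$ write $\mathcal LF=F(x)+\nabla F(x)^Td$. By (8), $|V_l|\le\rho^2/125$ and $\|\nabla V_l\|^2=O(\rho^3)$ for every $l$. Hence all $\mathcal LW_l$, $\mathcal LE_l$ and $\mathcal LJ_l$ are $O(\rho^2)$, with constants independent of $M$. The designated constraint $g$ thus has $\mathcal Lg=1+O(\rho^2)>0\ge\nabla f^Td$. By (3), it remains to show that $\mathcal Lg$ is the largest of the linearized constraints.

*Constraints with a different own pair.* Let $\zeta$ be the only nonzero pair at $x$. The linearization of such a constraint is $1+O(\rho^2)+M\,\mathcal L\Gamma(\zeta)$.

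In a waiting step $0<y\le0.505\rho$, so

$$\mathcal L\Gamma(\zeta)=3y^2-\tfrac78\rho^2\le-\rho^2/10 .$$

In the other steps $\zeta$ is mapped to zero, so (11) gives

$$\mathcal L\Gamma(\zeta)=-\Gamma(\zeta)\le-\big(0.99^2-\tfrac78\big)\rho^2\le-\rho^2/10 .$$

For large $M$, all these linearizations are therefore smaller than $\mathcal Lg$.

*Constraints with the same own pair.* Only $g_l^W$ and $g_l^E$ have to be compared. In a waiting step,

$$\mathcal L(E_l-W_l)=\tfrac18\big(3y^2-\tfrac78\rho^2\big)-V_l+O(\rho^3)\le-\tfrac{\rho^2}{80}+\tfrac{\rho^2}{125}+O(\rho^3)<0.$$

In an exit step, block $l$ of $d$ is $\big(\frac7{32}\rho,\frac34Y_i,\frac18\rho,\frac18Y_i\big)+O(\rho^2)$. Hence

$$\mathcal L(E_l-W_l)=\tfrac18\big(\tfrac{19}8Y_i^2-\tfrac{177}{128}\rho^2\big)-V_l+O(\rho^3)\ge\tfrac{\rho^2}{10}+O(\rho^3)>0.$$

In both cases the designated constraint has the larger linearization. ∎

**Theorem 2.** Let $q,m\ge1$, $r,\beta\in(0,1)$ and $\sigma_0>0$. There is an $MOP$ in $9q+5$ variables, with quadratic objectives, $6q+3$ polynomial constraints of degree at most five and a strictly feasible point, that has the following property.

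For every continuum $K\subset[-1,1]^q$, some starting point produces a bounded run of Algorithm 1 whose accumulation set is exactly $\{0\}\times K$. Along this run $\alpha_k=1$ and $\sigma_k\le\max\{\sigma_0,1\}$. Its accumulation points are stationary, with $\Phi=1$.

**Proof:** Use (10), with $M$ from Lemma 5. We check Steps 3 and 4 along $\{x^k\}$. The optimal $t$ is positive and equals the largest linearized constraint, so $\Phi^*=-h\le-\|d\|^2$.

By (12), $\hat\sigma_k\le1/2$. The parameter can therefore increase only while it is below $1/2$, and $\sigma_k\le\bar\sigma:=\max\{\sigma_0,1\}$ for all $k$.

Each constraint is a polynomial in $w$ plus either some $V_l$ or zero. By (8), the Hessians of the $V_l$ are $O(\rho_0)$ along every step. So there is a constant $A\ge1$, depending only on $q$, such that for small $\rho_0$,

$$\Phi(x+d)-\Phi(x)\le\Phi^*(x;d)+A\|d_w\|^2+(1-\beta)\|d\|^2.\tag{13}$$

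Take $C=6A\bar\sigma/(1-\beta)$. By (12), $|\theta_\sigma|\ge C\|d_w\|^2/6+\sigma\|d\|^2$. Since $f$ is concave, (13) gives

$$\Psi_\sigma(x+d)-\Psi_\sigma(x)\le\theta_\sigma+(1-\beta)|\theta_\sigma|=\beta\theta_\sigma\qquad(0<\sigma\le\bar\sigma).$$

Every unit step is accepted and no direction is zero, so $\{x^k\}$ is a run. The constants $M$ and $C$ do not depend on $K$. Along the run $(w,z)\to0$, and Lemma 4 identifies the accumulation set. On that set every constraint has value $1$ and gradient $0$. ∎

The theorem also holds with the maximum in (1) taken over $I(x)$. In a waiting step, the comparisons of Lemma 5 hold for the values of the constraints as well, with $y^2$ in place of $3y^2$. So the two versions of $\Phi^*$ agree there. In the other steps the printed version is smaller by at most $O(\rho_i^2)=O(\|d_w\|^2)$, which only changes $A$.

**Smooth problems.** For smooth constraints, part (I) of Theorem 1 cannot be extended to all accumulation points. In the remaining examples $p=1$, so the two versions of $\Phi^*(x;d(x))$ coincide.

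**Theorem 3.** Let $\kappa>2$, $m\ge1$, $r,\beta\in(0,1)$ and $\sigma_0>0$. There are $f,g\in C^\infty(\mathbb R^2)$ with bounded Hessians, where $g$ has curvature at most $\kappa$, and a bounded run from a strictly feasible point, which has an accumulation point $x^*$ with

$$g(x^*)<0,\qquad\nabla f(x^*)\ne0.$$

**Proof:** *(i) The functions.* Choose $\kappa_0\in(2,\kappa)$, and then $\tau\in(0,1/8)$ and $\delta>0$ with

$$\kappa_0\big(\tfrac12(1-9\tau^2)-2\tau\big)\ge1+2\delta.$$

Let $\eta_1\ge0$ be smooth and supported in $[\tau,2\tau]$, with integral $1$. Let $0\le\eta_2\le1$ be smooth, supported in $[2\tau,2]$ and equal to $1$ on $[3\tau,1]$. Define $g_0$ by $g_0=0$ on $(-\infty,\tau]$ and $g_0''=\kappa_0(\eta_2-\eta_1)$.

Then $g_0$ is concave on $[0,2\tau]$, nonincreasing on $[0,1]$ and negative on $[2\tau,1]$. Also $g_0'(2\tau)=-\kappa_0$, and

$$g_0(1)-g_0'(1)=-\int_0^1s\,g_0''(s)\,ds\le-1-2\delta.\tag{14}$$

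Take a smooth concave $f_0$ with $f_0(0)=0$, $f_0(2\tau)=4$ and $f_0'=-(1-2\tau)$ on $[\tau,\infty)$. Let $f$ be smooth with compact support, such that

$$f(s,y)=f_0(s)\ \text{ near }[0,2\tau]\times[0,1],\qquad f(s,y)=1+s+y^2/4\ \text{ near }\{1\}\times[0,1].$$

Choose $y_0\in(0,1]$ with $y_0^2/4\le\delta$, and put $y_l=2^{-l}y_0$. For $l\ge1$ let $\chi_l$ be smooth, compactly supported in the strip $|y-y_l|\le y_l/4$, and equal to $1-s$ near $[0,1]\times\{y_l\}$. The strips are disjoint. Put

$$g(s,y)=g_0(s)+\sum_{l\ge1}\varepsilon_l\chi_l(s,y),\qquad0<\varepsilon_l\le\bar\varepsilon_l,$$

and $\varepsilon_0=0$. The bounds $\bar\varepsilon_l<\min\{\delta,-g_0(2\tau)\}$ are fixed so that

$$\bar\varepsilon_l\|\chi_l\|_{C^{l+1}}\le2^{-l},\qquad\bar\varepsilon_l\sup\|\nabla^2\chi_l\|\le\kappa-\kappa_0 .$$

Then $g$ has the stated regularity for any choice of the $\varepsilon_l$.

Start at $(1,y_0)$. Suppose that $\varepsilon_1,\dots,\varepsilon_l$ are fixed and that the iterates have reached $(1,y_l)$ without entering a later strip. Let $\sigma$ be the penalty parameter used there. We choose $\varepsilon_{l+1}\le\varepsilon':=\min\{\bar\varepsilon_{l+1},1/\sigma\}$ so that the iterates reach $(1,y_{l+1})$.

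*(ii) From $(1,y_l)$ to $(0,y_{l+1})$.* Put $d=-\nabla f=(-1,-y_l/2)$ and $t=-1-y_l^2/4$. By (14), the linearized constraint is at most $-1-\delta\le t$, so $(t,d)$ solves the sub-problem. The unit step changes the merit function by

$$\sigma\varepsilon_{l+1}-2-y_l^2/4\le t=\theta_\sigma,$$

and is accepted.

*(iii) From $(0,y_{l+1})$ to $(2\tau,y_{l+1})$.* If $\varepsilon_{l+1}=\varepsilon$ and $s\in[0,2\tau]$, the direction at $(s,y_{l+1})$ is $(D(s,\varepsilon),0)$, where $D(s,\varepsilon)$ minimizes

$$D\mapsto\max\big\{f_0'(s)D,\ \ g_0(s)+\varepsilon(1-s)+(g_0'(s)-\varepsilon)D\big\}+\tfrac12D^2.$$

The minimizer is continuous in $(s,\varepsilon)$, and $D(0,0)=0$. For $\varepsilon>0$ the displayed function has negative right derivative at zero. Indeed, $g_0'-\varepsilon<0$, and either the constraint value is positive or $s>\tau$ and $f_0'(s)<0$. Hence $D(s,\varepsilon)>0$.

Define $T_\varepsilon(s)=s+D(\min\{s,2\tau\},\varepsilon)$ for $s\ge0$. Since $D(\cdot,\varepsilon')$ has a positive minimum, $T_{\varepsilon'}^N(0)>2\tau$ for some $N$, whereas $T_0^N(0)=0$. By continuity we can choose $\varepsilon_{l+1}\in(0,\varepsilon')$ with $T_{\varepsilon_{l+1}}^N(0)=2\tau$.

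These $N$ steps lie in $[0,2\tau]\times\{y_{l+1}\}$, along which $f$ and $g$ are concave. Each therefore changes the merit function by at most $\theta$, whatever the current penalty parameter. All are accepted.

*(iv) From $(2\tau,y_{l+1})$ to $(1,y_{l+1})$.* Both points are strictly feasible. Put $d=-\nabla f=(1-2\tau,0)$ and $t=-(1-2\tau)^2$. The linearized constraint is at most $-\kappa_0(1-2\tau)\le t$, so $(t,d)$ solves the sub-problem. The objective falls from $4$ to at most $9/4$, and $|\theta|\le1$. So the unit step is accepted.

By induction the run stays in $[0,1]^2$ and contains every $(1,y_l)$. At $x^*=(1,0)$ we have $g(x^*)=g_0(1)<0$ and $\nabla f(x^*)=(1,0)$. ∎

All hypotheses of [2, Theorem 2] hold in this example, and MFCQ also holds at $x^*$. Yet $x^*$ is not a KKT point. It is not weakly critical either, since it is interior to the feasible set. The proof in [2] uses the failure of the test in Step 3 along a subsequence tending to $x^*$, but the parameter may increase only at other iterations.

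A different penalty rule does not repair the theorem. The construction applies to every deterministic rule that chooses $\sigma_{k+1}>0$ from the values and gradients at $x^0,\dots,x^k$ and ensures $\theta\le0$.

**Convex quadratic problems.** The last example shows that the exponent $2$ in Theorem 1 is sharp.

**Proposition 1.** Suppose that $\beta(3+\sigma_0)<3$ and $a\in(0,1]$. Let $f(s,y)=as^2/2$ and $g(s,y)=y^2$. For small $y_0>0$, the run from $(1,y_0)$ converges to a feasible point, and

$$\sum_k\|x^{k+1}-x^k\|^{2-a}=\infty.$$

**Proof:** Condition (3) holds with total objective multiplier $\lambda=3y^2/(a^2s^2+4y^2)$ and $t=-(3-4\lambda)y^2$. The unit step is

$$(s,y)\mapsto\big((1-a\lambda)s,\ -(1-2\lambda)y\big).$$

It does not increase $|y|/s$. So $\lambda$ never exceeds its initial value $\lambda_0$, which tends to zero with $y_0$.

By (4), $\|d\|^2\le y^2+|t|\le2|t|$, so the penalty parameter is never changed. The unit step decreases $\Phi$, and for small $y_0$ it decreases $f$ by

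$$|t|(1-a\lambda/2)\ge(3-4\lambda_0)(1-\lambda_0/2)y^2\ge\beta(3+\sigma_0)y^2\ge\beta|\theta_{\sigma_0}|.$$

It is therefore accepted. The sequence $\{s_k\}$ is positive and decreasing. Since $\|x^{k+1}-x^k\|\ge|y_k|$, Theorem 1 gives $y_k\to0$.

As $(1-2\lambda)^a\le(1-a\lambda)^2$, the ratio $|y_k|^a/s_k^2$ is nonincreasing. Hence $\lambda_k=O(|y_k|^{2-a})$. If $\sum_k|y_k|^{2-a}$ were finite, then $\sum_k\lambda_k$ would be finite, and $|y_k|=y_0\prod_{i<k}(1-2\lambda_i)$ would have a positive limit. This is a contradiction. ∎

## 6 Conclusion

Without a constraint qualification, Algorithm 1 guarantees one stationary accumulation point on a bounded run, and for smooth data other accumulation points can be non-stationary. Subanalytic constraints make all accumulation points stationary. Even for polynomial data, however, the accumulation set can be a copy of any continuum in a cube.

The runs in Theorems 2 and 3 start from specially chosen points, and nothing is claimed about typical starting points or finite precision. We have not decided whether a bounded run on a polynomial problem must converge when $\Phi(x^k)\to0$, nor whether Theorem 1(II) holds for smooth constraints at $\kappa=2$.
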